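# A Short Proof of the Stability of Graph Neural Networks to Relative Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often run on a graph that differs from the one they were designed for. Gama, Bruna and Ribeiro showed that, with integral Lipschitz filters, a relative perturbation of size $\varepsilon$ moves the output by at most $2C(1+\delta\sqrt N)L\varepsilon+\mathcal O(\varepsilon^2)$. We prove this theorem from one exact identity: each eigenvector of the original graph is an approximate eigenvector of the perturbed graph, with a residual that contains the factor controlled by the integral Lipschitz condition. The argument needs no series expansion and no derivative. It also gives an explicit remainder and applies to filters that are not analytic.

## 1. Introduction

A graph filter is a function $h(S)$ of a matrix $S$ that describes a graph, called the graph shift operator (GSO). A GNN alternates such filters with pointwise nonlinearities. Since $S$ is seldom known exactly, one wants to bound the effect of replacing it by a nearby matrix. Gama, Bruna and Ribeiro [1, Thm. 4] did so for the relative model $\hat S=S+ES+SE$, and their bound remains in use in its original first-order form [3].

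Their proof appears in the appendices of [2]. It expands each power of $\hat S$ to first order in $E$. A separate lemma splits $E$ into a part that commutes with $S$ and a part of norm at most $\delta\varepsilon$. The resulting series are then summed back into derivatives and difference quotients of $h$, which are estimated in turn.

In this paper we avoid the linearization altogether. For each eigenpair $(\lambda_i,v_i)$ of $S$, we keep the vector and move the eigenvalue to a nearby number $\mu_i$, chosen so that

$$(\hat S-\mu_i)v_i=(S+\lambda_i)r_i$$

holds exactly with a small vector $r_i$. Multiplying this identity by a difference quotient of $h$ gives the change in the filter. The expansion, its remainder and the resummation all disappear, and the splitting lemma reduces to a one-line formula for $r_i$. The only tools are the spectral theorem and the Cauchy–Schwarz inequality.

Later proofs for related perturbation models also linearize, by means of Fréchet derivatives [4, 5]. Exact estimates are known for absolute perturbations. Levie et al. [6] use difference quotients to control filters on approximate eigenvectors, and Koke [7] uses a Frobenius norm inequality for Lipschitz functions of normal matrices. Applied directly here, those estimates put the ordinary Lipschitz constant times $\|S\|$ in the leading term, in place of $C$. We borrow the difference quotient device from this line of work. Exact residual identities are also standard in relative perturbation theory [8]. From [2] we keep the separation into an aligned and a misaligned term, the way these are summed over eigenvectors, and the recursion over layers. Our contribution is the choice of $\mu_i$ and $r_i$ that lets the exact method reach the constant of [1].

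Sec. 2 treats graph filters and Sec. 3 treats GNNs; together they contain the whole proof. Sec. 4 examines the hypotheses through examples, and Sec. 5 concludes.

## 2. Stability of Graph Filters

As in [2], GSOs are real symmetric $N\times N$ matrices; Remark 1 removes this restriction. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A scalar added to a matrix stands for that multiple of the identity.

Let $S=V\Lambda V^{\mathsf H}$, with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. The *graph filter* with frequency response $h:\mathbb R\to\mathbb R$ is $h(S)=Vh(\Lambda)V^{\mathsf H}$, so that $\|h(S)\|=\max_i|h(\lambda_i)|$. When $h(t)=\sum_k h_kt^k$, this is the convolution $\sum_k h_kS^k$ of [1].

**Theorem 1 (Permutation equivariance [1]).** *For every permutation matrix $P$, we have $h(P^{\mathsf T}SP)=P^{\mathsf T}h(S)P$.*

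*Proof.* The matrix $P^{\mathsf T}SP$ has eigenbasis $P^{\mathsf T}V$ and eigenvalues $\Lambda$. ∎

Maps on graph signals are therefore compared up to relabeling:

$$\|F-\hat F\|_{\mathcal P}=\min_P\max_{\|x\|=1}\|F(x)-P^{\mathsf T}\hat F(Px)\|.$$

The relative distance between two GSOs satisfies $d(S,\hat S)\le\varepsilon$ when there are a permutation matrix $P$ and an error matrix $E$ with

$$P^{\mathsf T}\hat SP=S+ES+SE,\qquad \|E\|\le\varepsilon. \tag{1}$$

Following [1], suppose that $E=UMU^{\mathsf H}$, with orthonormal eigenvectors $u_i$ and eigenvalues $m_i$. We may take the $m_i$ real, since taking Hermitian parts in (1) replaces $M$ by $\operatorname{Re}M$ and keeps $U$. The *eigenvector misalignment* is $\delta=(\|U-V\|+1)^2-1$, and it satisfies

$$2\|U-V\|_F\le2\sqrt N\,\|U-V\|\le\delta\sqrt N. \tag{2}$$

(The formulas for $\|\cdot\|_{\mathcal P}$, (1) and $\delta$ contain misprints in [1]. We use the versions in [2].)

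**Definition 1 (Integral Lipschitz filters).** A filter is *integral Lipschitz* with constant $C$ if $|h|\le1$, $h$ is Lipschitz on bounded intervals, and

$$|t+s|\,|h(t)-h(s)|\le2C\,|t-s|\qquad\text{for all } s,t. \tag{3}$$

The responses in [1] are analytic, so for them the local Lipschitz condition is automatic. We use Definition 1 only on the interval $J=[-3\|S\|,3\|S\|]$, and we let $B$ be a Lipschitz constant of $h$ there. It enters only the second-order term.

**Theorem 2 (Stability of graph filters).** *Let $S$, $\hat S$ and $E=UMU^{\mathsf H}$ satisfy (1) with $\varepsilon<1$, and let $h$ be integral Lipschitz with constant $C$. Then*

$$\|h(S)-h(\hat S)\|_{\mathcal P}\le\eta:=\frac{2C\varepsilon}{1-\varepsilon}+2\varepsilon\,\big(2C+4B\|S\|\varepsilon\big)\,\|U-V\|_F. \tag{4}$$

*In particular, by (2), $\eta\le2C(1+\delta\sqrt N)\varepsilon+\mathcal O(\varepsilon^2)$.*

*Proof.* By Theorem 1 we may assume $P=I$. Put

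$$\mu_i=(1+2m_i)\lambda_i,\qquad r_i=(E-m_i)v_i=(E-m_i)(v_i-u_i).$$

Then $\|r_i\|\le2\varepsilon\|v_i-u_i\|$, and $J$ contains every $\mu_i$ and the spectrum of $\hat S$. From (1) we get $(\hat S-\lambda_i)v_i=(S+\lambda_i)Ev_i$. Substituting $Ev_i=m_iv_i+r_i$ gives

$$(\hat S-\mu_i)v_i=(S+\lambda_i)r_i. \tag{5}$$

Let $q_i(t)=(h(t)-h(\mu_i))/(t-\mu_i)$, with $q_i(\mu_i)=0$. Multiplying (5) by $q_i(\hat S)$ turns its left side into $(h(\hat S)-h(\mu_i))v_i$. Hence

$$\big(h(\hat S)-h(S)\big)v_i=\underbrace{\big(h(\mu_i)-h(\lambda_i)\big)}_{a_i}\,v_i+\underbrace{q_i(\hat S)(S+\lambda_i)}_{G_i}\,r_i. \tag{6}$$

Condition (3) bounds both coefficients. If $\lambda_i=0$ then $a_i=0$. Otherwise, (3) at the pair $(\mu_i,\lambda_i)$ gives

$$|a_i|\le\frac{2C|m_i|}{1+m_i}\le\frac{2C\varepsilon}{1-\varepsilon}. \tag{7}$$

Next, on $J$ we have $|q_i(t)(t+\mu_i)|\le2C$ by (3), and $|q_i(t)|\le B$. The matrices $\hat S+\mu_i$ and $S+\lambda_i$ differ by $ES+SE+2m_i\lambda_i$, which has norm at most $4\|S\|\varepsilon$. Therefore

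$$\|G_i\|\le2C+4B\|S\|\varepsilon. \tag{8}$$

Finally, apply (6) to a unit vector $x=\sum_i\tilde x_iv_i$. Orthogonality of the $v_i$ gives

$$\big\|(h(\hat S)-h(S))x\big\|\le\max_i|a_i|+2\varepsilon\max_i\|G_i\|\sum_i|\tilde x_i|\,\|v_i-u_i\|.$$

By Cauchy–Schwarz the last sum is at most $\|U-V\|_F$, and (4) follows from (7) and (8). ∎

The two terms of (6) explain the factor $1+\delta\sqrt N$. The first records the dilation of each frequency. These contributions are mutually orthogonal, so their total does not grow with $N$. The second records the failure of $v_i$ to be an eigenvector of $E$, and these contributions need not be orthogonal. For $\varepsilon\le1/2$, the $\mathcal O(\varepsilon^2)$ term is at most $(4C+16B\|S\|\sqrt N)\varepsilon^2$, uniformly in $E$.

## 3. Stability of Graph Neural Networks

A GNN with $L$ layers is the map $\Phi(S,x)=x_L$ defined by

$$x_0=x,\qquad x_\ell=\sigma_\ell\big(h_\ell(S)x_{\ell-1}\big),\quad \ell=1,\dots,L,$$

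where each $\sigma_\ell:\mathbb R\to\mathbb R$ acts entrywise.

**Theorem 3 (Permutation equivariance of GNNs [1]).** *For every permutation matrix $P$, we have $\Phi(P^{\mathsf T}SP,x)=P^{\mathsf T}\Phi(S,Px)$.*

*Proof.* Entrywise maps commute with permutations, so Theorem 1 passes through each layer. ∎

We take each $\sigma_\ell$ to be $1$-Lipschitz with $\sigma_\ell(0)=0$, as ReLU and $\tanh$ are. The normalization $\sigma_\ell(0)=0$ is left unstated in [1], but the bound is false without it (Sec. 4). We can now prove the main theorem of [1].

**Theorem 4 (Stability of GNNs).** *Let $S$, $\hat S$ and $E=UMU^{\mathsf H}$ satisfy (1) with $\varepsilon<1$. Let each $\sigma_\ell$ be $1$-Lipschitz with $\sigma_\ell(0)=0$, let each $h_\ell$ be integral Lipschitz with constant $C_\ell$, and put $C=\max_\ell C_\ell$. Then*

$$\|\Phi(S,\cdot)-\Phi(\hat S,\cdot)\|_{\mathcal P}\le L\eta\le2C\big(1+\delta\sqrt N\big)L\varepsilon+\mathcal O(\varepsilon^2), \tag{9}$$

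*where $\eta$ is given by (4), with $B$ a common Lipschitz constant of the $h_\ell$ on $J$.*

*Proof.* By Theorem 3 we may assume $P=I$. The proof of Theorem 2 then gives $\|h_\ell(\hat S)-h_\ell(S)\|\le\eta$ for every $\ell$. Feed the same unit vector to both networks, and call the layer outputs $x_\ell$ and $\hat x_\ell$. No filter or nonlinearity increases norms, so $\|x_\ell\|\le1$ and

$$\begin{aligned}\|\hat x_\ell-x_\ell\|&\le\|h_\ell(\hat S)(\hat x_{\ell-1}-x_{\ell-1})\|+\|(h_\ell(\hat S)-h_\ell(S))x_{\ell-1}\|\\&\le\|\hat x_{\ell-1}-x_{\ell-1}\|+\eta\,\|x_{\ell-1}\|.\end{aligned} \tag{10}$$

Summing over $\ell$ proves (9). ∎

**Remark 1 (Directed graphs).** For the filters of [1], which are polynomials or everywhere convergent power series, the first-order bound needs no symmetry. Let $S$ and $E$ be unitarily diagonalizable, and let $\hat S$ be any GSO satisfying (1). Write $h(t)-h(s)=q(t,s)(t-s)$ with $q$ entire. It suffices to impose Definition 1 on the spectrum of $S$, in the form

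$$|h(\lambda_i)|\le1,\qquad|(\lambda_i+\lambda_j)\,q(\lambda_i,\lambda_j)|\le2C\qquad\text{for all } i,j.$$

For real eigenvalues the second inequality follows from (3), by continuity when $\lambda_i=\lambda_j$. Identities (5) and (6) hold with $q_i=q(\cdot,\mu_i)$. Since $q$ is entire,

$$a_i=2m_i\lambda_i\,q(\lambda_i,\lambda_i)+\mathcal O(\varepsilon^2),\qquad G_i=q(S,\lambda_i)(S+\lambda_i)+\mathcal O(\varepsilon).$$

Thus (7) and (8) become $|a_i|\le2C\varepsilon+\mathcal O(\varepsilon^2)$ and $\|G_i\|\le2C+\mathcal O(\varepsilon)$, and the filter bound follows as before. It implies $\|h_\ell(\hat S)\|\le1+\mathcal O(\varepsilon)$. Using this in (10) changes only the $\mathcal O(\varepsilon^2)$ term on the right of (9).

## 4. Examples

The following examples are not needed for the proof. They use $h(t)=e^{-t^2}$, which is integral Lipschitz with $C=2$. Indeed, since $h$ is even, it is enough to check (3) for $0\le s<t$. If $t\ge3s$, then $t+s\le2(t-s)$ and $|h(t)-h(s)|\le1$. If $t<3s$, the mean value theorem applies, because $(t+s)|h'(\xi)|\le4\xi|h'(\xi)|\le8/e<4$ for $\xi\in(s,t)$.

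**The remainder must depend on the graph.** Take

$$S=a\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad E=\varepsilon\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\hat S=a\begin{pmatrix}1&\varepsilon\\\varepsilon&0\end{pmatrix}.$$

Fix $\varepsilon>0$ and let $a\to\infty$. Both eigenvalues of $\hat S$ tend to infinity in modulus, so $h(\hat S)\to0$, while $\|h(S)\|=1$. The distance between the filters tends to $1$, however small $\varepsilon$ is. Hence the constant in $\mathcal O(\varepsilon^2)$ cannot depend on $C$ and $N$ alone, either here or in [1]. In (4) the additional dependence is carried by $B\|S\|$. It vanishes when $U=V$, as for the edge dilations considered in [1].

**The nonlinearities must be normalized.** Take $N=1$, $S=1$, $E=\varepsilon$ and $U=V=1$, so that $\delta=0$. Use two layers with $h_1=0$, $\sigma_1(t)=t+6$, $h_2=h$ and $\sigma_2(t)=t$. The outputs differ by $6|h(1+2\varepsilon)-h(1)|=24\varepsilon/e+\mathcal O(\varepsilon^2)$. For small $\varepsilon$ this exceeds the bound $8\varepsilon+\mathcal O(\varepsilon^2)$ in (9). For nonlinearities with $\sigma_\ell(0)\ne0$, inequality (10) still gives $\|\hat x_L-x_L\|\le\eta\sum_{\ell=0}^{L-1}\|x_\ell\|$.

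## 5. Conclusions

The stability of GNNs to relative perturbations follows from the residual identity (5), two applications of the integral Lipschitz inequality, and a sum over layers. This recovers the theorem of [1] without linearizing the filter. For undirected graphs it gives an explicit bound for every $\varepsilon<1$, replaces $\delta\sqrt N$ by the quantity $2\|U-V\|_F$, which is never larger, and requires only locally Lipschitz frequency responses in place of analytic ones.
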